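\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\dz}[1]{|#1|_{\mathbb{Z}}}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{How fine must the grid be?\\ A threshold for gridless convex density estimation\\ from exponential samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gridless version of the support reduction algorithm solves a mixture problem on a grid and then moves the support points by steepest descent. We study it for least squares estimation of a convex density from $n$ standard exponential observations, with descent steps of length $o(1/n)$. Up to logarithmic factors, the mesh that guarantees the exact estimator is $n^{-11/10}$. With probability tending to one, on all grids of smaller relative mesh, every run whose gradient tends to zero converges to the estimator. On explicit grids with mesh between $n^{-11/10}$ and $n^{-9/10}$, no run does. The proof identifies the conditional law of the sample given the estimator, which is uniform on a face of a permutohedron.
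\end{abstract}

\section{Introduction}
A nonparametric estimator in a mixture model solves a convex optimization problem over measures. In computations the support of the measure is often confined to a grid. {\sc Groeneboom, Jongbloed and Wellner (2004)}, henceforth GJW, propose a second stage that is meant to remove this restriction. After the support reduction algorithm has solved the problem on a grid, the support points are moved by small steepest descent steps, and the weights are optimized again after each step. This `fine tuning' is a nonconvex procedure that never adds a support point. GJW do not analyze how fine the grid has to be for it to reach the true solution.

Closely related methods have since been studied in sparse deconvolution. {\sc Duval and Peyr\'e (2015)} describe the grid solution as the mesh tends to zero. {\sc Denoyelle, Duval, Peyr\'e and Soubies (2020)} prove finite termination, under a nondegeneracy condition, when local descent alternates with a global search for a new support point. {\sc Traonmilin, Aujol and Leclaire (2020)} and {\sc Flinth, de Gournay and Weiss (2021)} give basins of attraction for the descent. These results assume smooth kernels, and their constants depend on properties of the unknown solution. The last paper mentions as an open problem how to know in advance that a discretized solution is good enough to start the descent. We know of no earlier result that determines the required mesh as a function of the sample size.

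We determine it for the least squares example of GJW, the estimation of a convex density from an exponential sample. (GJW formulate the fine tuning for both least squares and maximum likelihood, and illustrate it numerically for the latter.) For steps of length $o(1/n)$, the critical mesh is $n^{-11/10}$ up to logarithmic factors. So the method can fail on a grid that separates almost all consecutive observations, although the estimator has only about $n^{1/5}$ support points.

The exponent arises as follows. Near each support point the directional derivative function has other local minima, at distances of order $1/n$ and heights of order $1/n^2$. A grid of mesh $\delta$ measures these heights with an error of order $\delta^2$, so it prefers a wrong minimum with probability about $(n\delta)^2$. There are about $n^{1/5}$ opportunities for this to happen. To turn this count into a proof we need the law of the sample at scale $1/n$ around the support points, which themselves depend on the whole sample.

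In section \ref{sec:method} we describe the method and state the theorem. In section \ref{sec:quantile} we show that, on the quantile scale, the least squares problem has $n$ fixed generators. This gives the exact conditional law of the sample given the estimator. It plays a role similar to that of the representation used by {\sc Groeneboom and Pyke (1983)} for the concave majorant of a uniform sample.

Section \ref{sec:knots} bounds the distances between support points and their number. The first bound follows arguments of {\sc Groeneboom, Jongbloed and Wellner (2001)}; for uniform results of this kind see {\sc D\"umbgen, Freitag and Jongbloed (2004)} and {\sc Balabdaoui and Wellner (2007)}. For the second we adapt to exponential spacings the use of Stein's identity in Gaussian regression by {\sc Meyer and Woodroofe (2000)}. The lower bound is proved in section \ref{sec:fail}, and the matching convergence result in section \ref{sec:succ}.

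\section{The gridless method and its threshold}
\label{sec:method}
Let $X_1<\dots<X_n$ be an ordered sample from the density $f_0(x)=e^{-x}$, with empirical distribution function $\FF_n$. Put $X_0=0$, $X_{n+1}=\infty$ and $S_k=X_1+\dots+X_k$. The closed interval $I_k=[X_k,X_{k+1}]$ is the $k$th {\it gap}. We minimize
$$
\phi(f)=\tfrac12\|f\|^2-\int f\,d\FF_n\quad\mbox{over the functions}\quad
f(x)=\int(\theta-x)_+\,d\mu(\theta)=\sum_i t_i(\theta_i-x)_+ .
$$
Here the sum is finite, $t_i,\theta_i>0$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. The support points $\theta_i$ are the {\it knots} of $f$. We write $F(x)=\int_0^xf$ and $H(x)=\int_0^xF$, and accents on $f$ carry over to all associated objects. The derivative of $\phi$ in the direction $(\theta-\cdot)_+$ is
$$
D(\theta;f)=H(\theta)-\max_{0\le k\le n}y_k(\theta),\qquad y_k(\theta)=(k\theta-S_k)/n .
$$
On $I_k$ the maximum is attained by $y_k$, and $D'=F-\FF_n$.

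The least squares estimator $\hat f$ is characterized by the conditions that $\hat D=D(\cdot;\hat f)$ is nonnegative and vanishes at the knots of $\hat f$ ({\sc Groeneboom, Jongbloed and Wellner (2001)}). Expanding the square gives
\begin{equation}
\label{eq:energy}
\phi(f)-\phi(\hat f)=\tfrac12\|f-\hat f\|^2+\int\hat D\,d\mu .
\end{equation}

A {\it run} is any sequence $f^{(0)},f^{(1)},\dots$ obtained in the following way.

\medskip\hrule\medskip
\noindent{\bf Grid solution followed by fine tuning}
\medskip\hrule\medskip
\noindent{\bf Input:} a finite grid $\Theta\subset(0,\infty)$ and a step bound $\epsilon_0>0$.

\noindent{\bf Start:} $f^{(0)}$ minimizes $\phi$ over the functions with knots in $\Theta$.

\noindent{\bf Step:} move each knot $\theta_i$ of $f^{(r)}$ to a point $\theta_i^*>0$ with
$$
|\theta_i^*-\theta_i|\le\epsilon_0,\qquad(\theta_i^*-\theta_i)\,D'(\theta_i;f^{(r)})\le0 .
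$$
Let $f^{(r+1)}$ minimize $\phi$ over the functions with knots among the $\theta_i^*$. The moves must be such that $\phi(f^{(r+1)})\le\phi(f^{(r)})$.
\medskip\hrule\medskip

\noindent At an observation either one-sided derivative may be used. For every iterate $f$, the function $D(\cdot;f)$ vanishes at the knots of $f$. The gradient with respect to the knots in section 5 of GJW is therefore the vector $(t_iD'(\theta_i;f))_i$, which we call {\it the gradient}. GJW move a Euclidean distance of at most $\epsilon_0$ against this vector, so their iterates form a run, whatever the outcome of the line search.

A grid has {\it relative mesh} $\delta$ if every $\theta\in[n^{-2},6\log n]$ lies between two grid points that are at most $\delta\theta$ apart. An example with $O(\delta^{-1}\log n)$ points is the equidistant grid with a geometric refinement near the origin,
$$
\Theta_\delta=\left(\{i\delta:i\ge1\}\cup\{(1+\delta)^{-i}:i\ge0\}\right)\cap[n^{-3},7\log n].
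$$
Below, $\delta$ and $\epsilon_0$ are deterministic and depend on $n$.

\begin{theorem}
\label{th:main}
There is an absolute constant $\kappa$ such that, with $\lambda_n=(\log n)^\kappa$, each of the following holds for standard exponential samples with probability tending to one.
\begin{itemize}
\item[(i)] Let $\lambda_nn^{-11/10}\le\delta\le n^{-9/10}/\lambda_n$ and $\epsilon_0\le1/n$. Then at least $n^{1/5}\min(1,n\delta)^2/\lambda_n$ gaps contain a knot of $\hat f$ in their interior, but contain no knot of any iterate of any run on $\Theta_\delta$. In particular, no run on $\Theta_\delta$ converges to $\hat f$.
\item[(ii)] Let $\delta\le n^{-11/10}/\lambda_n$ and $n\epsilon_0\to0$. Then, on every grid of relative mesh $\delta$, every run whose gradient tends to zero along a subsequence converges to $\hat f$ in $L^2$.
\end{itemize}
\end{theorem}

\noindent{\bf Remark.} The gradient condition in (ii) says that the stopping rule of GJW is eventually met for every tolerance. Part (i) concerns exact computation: the error that remains is statistically negligible (lemma \ref{lem:grid}). The theorem does not cover meshes coarser than those in (i), longer steps, grids without refinement near the origin, or other sampling densities.

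\medskip
Throughout, $n$ is large and $c,C$ are positive absolute constants. We write $a\lesssim b$ for $a\le(\log n)^Cb$. None of these constants depends on $\kappa$, which is chosen last.

\section{The estimator on the quantile scale}
\label{sec:quantile}
Put $u_k=k/n$ and $g_k(u)=(u_k-u)_+$ on $[0,1]$. Index sets $A,B\subset\{1,\dots,n\}$ will always contain $n$. Let $\Psi_A$ be the set of functions $\psi=\sum_{k\in A}\beta_kg_k$ with all $\beta_k>0$. To $\psi\in\Psi_A$ we associate the probability density $f$ with quantile function $F^{-1}(u)=\int_0^u\psi^{-1/2}$. Thus $\sqrt\psi$ is the density-quantile function of {\sc Parzen (1979)}, and
$$
f^2=\psi\circ F,\qquad 2f'=\psi'\circ F,\qquad\|f\|^2=\int_0^1\sqrt\psi .
$$
The densities obtained in this way are exactly the convex piecewise linear densities whose knots are the quantiles $\xi_k=F^{-1}(u_k)$, $k\in A$. Define
$$
T_k=n\int_0^{u_k}F^{-1}=n\int_0^1g_k\psi^{-1/2},\qquad q_k=T_k-T_{k-1},\qquad s_k=S_k-T_k .
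$$
So $q_k$ is the mean of the distribution $F$ conditioned on $[\xi_{k-1},\xi_k]$. We call $s_k$ the $k$th {\it slack}. Since $H(\xi_k)=(k\xi_k-T_k)/n$,
\begin{equation}
\label{eq:slack}
\min_\theta\,(H-y_k)(\theta)=(H-y_k)(\xi_k)=s_k/n .
\end{equation}
Finally, with $\Delta_i=X_{i+1}-X_i$, let
$$
\Lambda(\psi)=\sum_{i=0}^{n-1}\psi(u_i)\Delta_i-2\int_0^1\sqrt\psi .
$$

\begin{lemma}
\label{lem:quant}
The function $\Lambda$ has a unique minimizer over the cone generated by $\{g_k:k\in B\}$. It belongs to $\Psi_A$ for some $A\subset B$, and it is characterized by $s_k\ge0$ on $B$ and $s_k=0$ on $A$. For $B=\{1,\dots,n\}$ its density is $\hat f$. Moreover, $\Lambda(\psi)=-\|f\|^2$ whenever $\psi\in\Psi_A$ and $s_k=0$ on $A$.
\end{lemma}
\begin{pf}
The function $\Lambda$ is strictly convex, and it is coercive because $\Lambda(\psi)\ge\psi(0)X_1-2\sqrt{\psi(0)}$. If $\beta_n=0$, its derivative in the direction $g_n$ is $-\infty$. If $\beta_n>0$, then $\partial\Lambda/\partial\beta_k=s_k/n$, because $S_k=n\sum_ig_k(u_i)\Delta_i$. This gives the characterization. If all slacks are nonnegative and those on $A$ vanish, then (\ref{eq:slack}) shows that $D(\cdot;f)$ is nonnegative and vanishes at the knots, so $f=\hat f$. Lastly, $\sum_k\beta_ks_k=0$ means that $\sum_i\psi(u_i)\Delta_i=\int\sqrt\psi$.
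\end{pf}

Let $\hat A$ be the index set of $\hat f$. Except when a general $\psi$ is under discussion, $\xi_k$, $q_k$ and $s_k$ without accents refer to $\hat f$. For $k\in\hat A$ we have
\begin{equation}
\label{eq:gap}
X_k=q_k-s_{k-1}\le q_k<\xi_k<q_{k+1}\le q_{k+1}+s_{k+1}=X_{k+1},
\end{equation}
where the terms to the right of $\xi_k$ are omitted if $k=n$. Hence $\xi_k$ is interior to $I_k$, and $\hat F(\xi_k)=\FF_n(\xi_k)$.

Consecutive elements $a<b$ of $A\cup\{0\}$ delimit a {\it block}. It has {\it size} $m=b-a$, {\it length} $L=\xi_b-\xi_a$ and {\it vector} $q=(q_{a+1},\dots,q_b)$. We also use the word block for the intervals $[\xi_a,\xi_b]$ and $[u_a,u_b]$. For a strictly increasing $q\in\mathbb{R}^m$, let
$$
P(q)=\Big\{x_1\le\dots\le x_m:\ \sum_{i\le j}(x_i-q_i)\ge0\mbox{ for all }j,\mbox{ with equality for }j=m\Big\}.
$$
This is the ordered part of the permutohedron of $q$; see {\sc Postnikov (2009)} for these polytopes. Let $v(q)$ be its volume in the coordinates $x_1+\dots+x_j$, $0<j<m$, with $v(q)=1$ if $m=1$.

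The map $(\beta_k)_{k\in A}\mapsto(T_k)_{k\in A}$ is the gradient of $2n\int\sqrt\psi$, which has a negative definite Hessian. It is therefore a diffeomorphism from $\Psi_A$ onto an open set $U_A$. Write $S_A=(S_k)_{k\in A}$.

\begin{lemma}
\label{lem:law}
Given $\hat f$, the vectors $(X_{a+1},\dots,X_b)$ of the different blocks are independent, and each is uniform on the polytope $P(q)$ of its block. Moreover,
\begin{equation}
\label{eq:law}
\Pr(\hat A=A,\ S_A\in dz)=n!\,e^{-z_n}\prod_{\rm blocks}v(q)\,dz,\qquad z\in U_A,
\end{equation}
where the block vectors are those of the element of $\Psi_A$ that corresponds to $z$.
\end{lemma}
\begin{pf}
By lemma \ref{lem:quant}, $\hat A=A$ if and only if $S_A\in U_A$ and the corresponding element of $\Psi_A$ has nonnegative slacks. For fixed $S_A$, this says that the observations of each block lie in its polytope. Positivity and the ordering between blocks are then automatic, since $q_1\le x_1$ and $x_m\le q_m$ on $P(q)$. The density $n!e^{-S_n}$ of $(S_1,\dots,S_n)$ is constant on this product of polytopes.
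\end{pf}

We need three facts about $P(q)$. Put $d_i=q_{i+1}-q_i$, let $\bar q$ be the average of the $q_i$, and define
$$
c_j=c_j(q)=j\bar q-\sum_{i\le j}q_i=\sum_{i=1}^{m-1}\frac{\min(i,j)\,(m-\max(i,j))}{m}\,d_i,\qquad0<j<m .
$$
Note that $c_j\ge\frac12j(m-j)\min_id_i$. Also, $c_j$ equals $j(m-j)/m$ times the difference between the averages of the last $m-j$ and the first $j$ coordinates of $q$. The mean of a decreasing linear density on an interval lies between one third and one half of the way along it. So, for the vector of a block,
\begin{equation}
\label{eq:cj}
c_j\ge\frac{j(m-j)}{3m}\,L .
\end{equation}

\begin{lemma}
\label{lem:poly}
Let $m\ge2$, let $x$ be uniform on $P(q)$, and put $\sigma_j=\sum_{i\le j}(x_i-q_i)$.
\begin{itemize}
\item[(a)] $\Pr(\sigma_j\le tc_j\mbox{ for some }0<j<m)\le mt$ for $t\ge0$. If $c_j(q)\le\rho\,c_j(\tilde q)$ for all $j$, then $v(q)\le\rho^{m-1}v(\tilde q)$.
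\item[(b)] $\sum_{0<j<m}c_j\,v(q_1,\dots,q_j)\,v(q_{j+1},\dots,q_m)=(m-1)\,v(q)$.
\item[(c)] If $\max d_i\le2\min d_i$ and $0\le t\le\frac13\min d_i$, then $\Pr(\sigma_1\le t)$ and $\Pr(\sigma_{m-1}\le t)$ are at least $e^{-8}t/\max d_i$.
\end{itemize}
\end{lemma}
\begin{pf}
Use the coordinates $w_j=j\bar q-\sum_{i\le j}x_i=c_j-\sigma_j$. Then $P(q)$ is the part of the cone of concave sequences with $w_0=w_m=0$ on which $w_j\le c_j$ for all $j$. Scaling this cone gives (a); for $t\le1$ the probability is $1-(1-t)^{m-1}$. The facet $w_j=c_j$ is the product of $P(q_1,\dots,q_j)$ and $P(q_{j+1},\dots,q_m)$. Decomposing $P(q)$ into pyramids with apex $w=0$ gives (b).

For (c), permute the coordinates of $x$ at random. The result is uniform on the permutohedron, the set of vectors with sum $m\bar q$ in which any $j$ coordinates have sum at least $q_1+\dots+q_j$. From these inequalities, the section on which the first coordinate equals $y\in[q_i,q_{i+1}]$ is the permutohedron of
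$$
r=(q_1,\dots,q_{i-1},\ q_i+q_{i+1}-y,\ q_{i+2},\dots,q_m).
$$
Whatever $y$ is, $r_l\in[q_l,q_{l+1}]$ and the spacings of $r$ are at least $\min d_i$. With $m'=m-1$, it follows that $c_j(r)\ge\frac12j(m'-j)\min d_i$, and that $c_j(r)$ varies with $y$ by at most $2j(m'-j)\max d_i/m'$. By (a), the volumes of two sections differ by a factor of at most $(1+8/m')^{m'-1}\le e^8$. So each coordinate has density at least $e^{-8}/(m\max d_i)$ on $[q_1,q_m]$.

At most one coordinate lies in $[q_1,q_1+t]$, since any two have sum at least $q_1+q_2$. Adding the probabilities of these $m$ disjoint events gives the bound for $\sigma_1=x_1-q_1$. The bound for $\sigma_{m-1}=q_m-x_m$ follows by symmetry.
\end{pf}

\section{Location and number of the knots}
\label{sec:knots}
Put $N=\lceil n^{1/5}\rceil$ and
$$
\ell(x)=\Big(\frac{e^x\log n}{n}\Big)^{1/5},\qquad\gamma(x)=\ell(x)^2+\Big(\frac{\log n}{nx}\Big)^{1/2}.
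$$
Define $x^*$ by $\ell(x^*)=c_0$. The absolute constant $c_0$ is taken so small that, in the next lemma, the bound in (a) is at most $1/20$ and the lower bound in (b) is at least $1/2$.

\begin{lemma}
\label{lem:rate}
The following hold with probability $1-O(n^{-3})$.
\begin{itemize}
\item[(a)] A block of $\hat f$ that starts at $\alpha\le x^*+2$ has length at most $C\ell(\alpha)$.
\item[(b)] For $0\le x\le x^*+1$ we have $e^x\hat f(x)\ge1-C\ell(x)^2$. If also $x\ge(\log n)/n$, then $e^x\hat f(x)\le1+C\gamma(x)$.
\item[(c)] For $N\le nu\le n-N$ we have $(\log n)/n\le\hat F^{-1}(u)\le x^*$ and
$$
\big|\hat\psi(u)/(1-u)^2-1\big|\lesssim(nu)^{-1/2}+(n-nu)^{-2/5}.
$$
\end{itemize}
\end{lemma}
\begin{pf}
Apply Bernstein's inequality to the intervals with endpoints among the $F_0^{-1}(u_i)$. With probability $1-O(n^{-3})$, all intervals $I$ then satisfy
\begin{equation}
\label{eq:bern}
|\FF_n(I)-F_0(I)|\le C\Big(\sqrt{F_0(I)(\log n)/n}+(\log n)/n\Big).
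\end{equation}

(a) On a block $[\alpha,\alpha+L]$, the convex function $\chi(x)=|x-\alpha-L/2|-L/4$ is orthogonal to all linear functions, and hence to $\hat f$. Since $\hat D$ and $\hat D'$ vanish at both ends, $\int\chi\,d(\hat F-\FF_n)=\int\hat D\,d\chi'\ge0$. Thus $\int\chi\,d\FF_n\le0$. On the other hand, with $L_1=\min(L,1)$,
$$
\int\chi\,dF_0=e^{-\alpha}(1-e^{-L})\big(L/4-\tanh(L/4)\big)\ge ce^{-\alpha}LL_1^3 .
$$
Integration by parts and (\ref{eq:bern}) give $L_1^3\le C\big((L_1\ell(\alpha)^5)^{1/2}+\ell(\alpha)^5\big)$. So $L_1\le C\ell(\alpha)<1$.

(b) Write $\ell=\ell(x)$. By (a), the blocks that meet $[x-1,x+1]$ have length at most $h=C\ell\le1/20$. Every interval of length $3h$ in $[x-1,x+1]\cap[0,\infty)$ therefore contains two block endpoints at distance at least $h$. Between these, $\hat F$ and $\FF_n$ have the same increment. By (\ref{eq:bern}), the interval contains a point at which $|\hat f-f_0|\le C\ell^2e^{-x}$. Choose such points in $[x+h,x+4h]$ and $[x+5h,x+8h]$, and also in $[x-3h,x]$ if $x\ge3h$. Within distance $8h$ of $x$, $f_0$ differs from its tangent at $x$ by $O(\ell^2e^{-x})$. Convexity of $\hat f$ now gives the lower bound by extrapolation and, if $x\ge3h$, the upper bound by interpolation.

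If $(\log n)/n\le x<3h$, the interpolation needs a point of $[0,x]$ at which $\hat f-f_0\le C\gamma(x)$. Let $[\alpha,\alpha+L]$ be a block containing $x$. If $\alpha\ge x/2$, average over $[0,\alpha]$. Otherwise $L\ge x/2$. On the block, $\hat f$ is the linear function with the same mass and first moment as $\FF_n$, so there $|\hat f-f_0|\le C(L^2+\sqrt{(\log n)/(nL)})$. Then $x$ itself is such a point.

(c) Let $(\log n)/n\le x\le x^*$, and consider again a block containing $x$. If it ends before $2x$, then $\hat F(x)\le\FF_n(2x)\le Cx$. Otherwise $L\ge x$, and $\hat f\le2\FF_n([\alpha,\alpha+L])/L\le C$ on the block. So again $\hat F(x)\le Cx$. By (b) and (\ref{eq:bern}),
$$
1-\hat F(x)=1-\FF_n(\alpha+L)+\int_x^{\alpha+L}\hat f=e^{-x}\big(1+O(\gamma(x))\big).
$$
For $u$ as in (c), it follows that $x=\hat F^{-1}(u)$ lies in the stated range, with $x\ge cu$ and $e^{-x}\ge c(1-u)$. Since $\hat\psi(u)=\hat f(x)^2$, the assertion follows from (b).
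\end{pf}

\begin{lemma}
\label{lem:count}
The number $K$ of knots of $\hat f$ satisfies $EK\lesssim n^{1/5}$.
\end{lemma}
\begin{pf}
The variables $e_i=(n-i)\Delta_i$ are independent and standard exponential. For $N\le i\le n-N$, put $\rho_i=\min\{\hat\psi(u_i)/(1-u_i)^2,2\}-1$. Since $\hat\psi$ minimizes $\Lambda$ over a fixed cone, $\rho_i$ is nonincreasing in $e_i$. Integration by parts against $d(xe^{-x})$ gives
\begin{equation}
\label{eq:stein}
E\sum_i-e_i\frac{\partial\rho_i}{\partial e_i}\le E\sum_i(1-e_i)\rho_i ,
\end{equation}
and all terms on the left are nonnegative.

We first bound the right side. Split the range of $i$ into $O(n^{1/5})$ windows, such that a window starting at $i$ has at most $M=\min\{i,(n-i)^{4/5}\}$ elements. On the event of lemma \ref{lem:rate}, $|\rho|\lesssim M^{-1/2}$ on this window. The total variation of $\rho$ over the window obeys the same bound. Indeed, $\hat\psi(u)-(1-u)^2+(u-u_i)^2$ is convex, the variation of a convex function is at most four times its maximum modulus, and $(u-u_i)^2\le M^{-1/2}(1-u_i)^2$. With probability $1-O(n^{-3})$, for all $M$, every sum of at most $M$ consecutive terms $1-e_i$ has modulus $\lesssim M^{1/2}$. By summation by parts, each window then contributes $\lesssim1$. The exceptional events contribute $o(1)$ by the Cauchy--Schwarz inequality. So the right side of (\ref{eq:stein}) is $\lesssim n^{1/5}$.

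For the left side, let $V$ be the linear span of $\{g_k:k\in\hat A\}$, and let $R$ be its reproducing kernel in $L^2(\hat\psi^{-3/2}du)$. By lemma \ref{lem:law}, almost surely all slacks outside $\hat A$ are positive, so that $\hat A$ is locally constant. Differentiating the equations $\int g\hat\psi^{-1/2}=\sum_ig(u_i)\Delta_i$, $g\in V$, gives $\partial\hat\psi/\partial\Delta_i=-2R(\cdot,u_i)$.

The space $V$ has a basis of hat functions $\zeta$, each supported on at most two adjacent blocks. Alternate hats are orthogonal, so $2R(u,u)\ge\sum_\zeta\zeta(u)^2/\int\zeta^2\hat\psi^{-3/2}$. Also,
\begin{equation}
\label{eq:hat}
\sum_i\zeta(u_i)^2\Delta_i\ge\int\zeta^2\hat\psi^{-1/2}.
\end{equation}
To see this, note that $\zeta^2$ is convex on each block. Its linear interpolant at the $u_i$ thus majorizes it, and has the form $\sum_k\tau_kg_k$ with $\tau_k\ge0$ outside $\hat A$. Now use $\sum_k\tau_ks_k\ge0$.

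At least $K-2N-2$ hats are supported in $[u_N,u_{n-N}]$. On the event of lemma \ref{lem:rate}, the truncation in $\rho_i$ is inactive, and on the support of such a hat all values of $\hat\psi(u)$ and $(1-u)^2$ agree up to a constant factor. By (\ref{eq:hat}), on this event,
$$
\sum_i-e_i\frac{\partial\rho_i}{\partial e_i}=\sum_i\frac{2\Delta_iR(u_i,u_i)}{(1-u_i)^2}\ge c(K-2N-2).
$$
Since $K\le n$ always, the lemma follows from (\ref{eq:stein}).
\end{pf}

The knots of $\hat f$ lie in $[X_1,3X_n]$, because on the last block the triangular density $\hat f$ has the same mean as the observations. Linearity on the first block gives $\hat f(0)\le2\sup\FF_n/F_0$. By {\sc Daniels (1945)}, this supremum exceeds $t\ge1$ with probability $1/t$. Hence $\hat f(0)=O_p(1)$.

Call $\hat f$ {\it regular} if it satisfies the conclusions of lemma \ref{lem:rate}, its knots lie in $[n^{-2},6\log n]$, $\hat f(0)\le2\log n$ and $K\le(\log n)EK$. This event is determined by $\hat f$, and its probability tends to one. A regular $\hat f$ has two further properties:
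\begin{equation}
\label{eq:sum}
\sum_{\rm blocks}\sqrt L\lesssim n^{1/10},
\end{equation}
\begin{equation}
\label{eq:ratio}
m\lesssim1\mbox{ for the last block},\qquad\hat f(\xi_a)\lesssim\hat f(\xi_b)\mbox{ for every other block}.
\end{equation}
The first is the Cauchy--Schwarz inequality. For blocks that end before $x^*$, the second follows from lemma \ref{lem:rate} and the bound on $\hat f(0)$. The remaining blocks, which include the last one, start after $x^*-1$, where $\hat f\lesssim1/n$. So they have size $\lesssim1$. If such a block is not the last, then mass at least $1/n$ lies to its right, and $\hat f(\xi_b)\ge1/(6n\log n)$.

\begin{lemma}
\label{lem:grid}
Let $\delta\le1/6$. There is a deterministic $\epsilon$ with $\delta\le\epsilon\lesssim\delta$ such that, if $\hat f$ is regular, every iterate $f$ of every run on a grid of relative mesh $\delta$ satisfies $\phi(f)-\phi(\hat f)\le\epsilon^2/2$. In particular $\|f-\hat f\|\le\epsilon$.
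\end{lemma}
\begin{pf}
Write $\hat f=\sum_it_i(\theta_i-\cdot)_+$, so that $\sum t_i\theta_i=\hat f(0)$ and $\sum t_i\theta_i^2=2$. Move each $\theta_i$ to a grid point $\theta_i^*\in[\theta_i,(1+\delta)\theta_i]$. This changes the function by at most $\delta\hat f(0)$, and only on $[0,7\log n]$. Moreover, $\hat D(\theta_i^*)\le\frac12\hat f(0)\delta^2\theta_i^2$. By (\ref{eq:energy}), the value of $\phi$ increases by $\lesssim\delta^2$. The iterates have no larger values of $\phi$.
\end{pf}

\section{Failure above the threshold}
\label{sec:fail}
The direction in which a knot moves is decided by $D'(\cdot;f)=\hat D'+F-\hat F$. We first show that the term $F-\hat F$ stays small during the whole run.

\begin{lemma}
\label{lem:tilt}
In the situation of lemma \ref{lem:grid}, if $\delta\le n^{-4/5}$, then $|F-\hat F|\lesssim n^{-1/10}\delta$ on $[1,4\log\log n]$.
\end{lemma}
\begin{pf}
Fix $x$ in this interval, and note that $e^{-x}\gtrsim1$. Let $h=C_1\ell(x)$, and let $I$ be $[x-2h,x-h]$ or $[x+h,x+2h]$. In $L^2(I)$, the distance from $f_0$ to the linear functions is at least $ce^{-x}h^{5/2}$, and that from $f$ to the linear functions is at most $\mu(I)h^{3/2}$. The distance from $f$ to $f_0$ is at most $\epsilon+Ce^{-x}\ell(x)^2h^{1/2}$. For a large constant $C_1$, we conclude that $\mu(I)\gtrsim n^{-1/5}$. By (\ref{eq:energy}), $I$ contains a knot $\theta$ of $f$ with $\hat D(\theta)\lesssim n^{1/5}\epsilon^2$.

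At a knot of $f$, the function $G=H-\hat H$ equals $-\hat D$. So $|G'|\lesssim n^{2/5}\epsilon^2$ at some point of $[x-2h,x+2h]$. Since $\|G''\|\le\epsilon$, we get $|G'(x)|\lesssim n^{2/5}\epsilon^2+\epsilon\sqrt h\lesssim n^{-1/10}\delta$.
\end{pf}

\begin{pf}[Proof of theorem \ref{th:main}(i)]
{\it Step 1: knots that are badly placed relative to the grid.} Let $\eta=1/\log n$, and let $\dz{\cdot}$ denote the distance to the nearest integer. Define
$$
\omega(x)=\frac{e^x}{n\delta},\qquad
\Omega=\{x\in[2,3\log\log n]:\ \omega(x)<\eta\ \mbox{ or }\ \eta\le\dz{\omega(x)}\le2\eta\}.
$$
On this range $\omega'=\omega\lesssim n^{1/10}$. If $n\delta\ge(\log n)^{3/2}$, then $\Omega\supset[2,3]$. Otherwise $\omega\ge\sqrt{\log n}$ on $[2\log\log n,2\log\log n+1]$. In both cases $\Omega$ contains disjoint intervals, each of length $\gtrsim n^{-1/10}$, with total length at least $c\eta$.

Let $\bar X=S_n/n$. With probability tending to one, $|\bar X-1|\lesssim n^{-1/2}$ and $\hat f$ is regular. Then, by lemma \ref{lem:rate}(a), there are $\gtrsim n^{1/5}$ knots $\xi_k$ with $\xi_k/\bar X\in\Omega$, and they satisfy $\omega(\xi_k)=\omega(\xi_k/\bar X)+o(\eta)$.

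The estimator is scale equivariant, so $\hat A$ and the ratios $\xi_k/\bar X$ are functions of $(X_i/\bar X)_i$. This vector is independent of the gamma variable $\bar X$. Condition on it, and consider a knot with $\xi_k/\bar X\in\Omega$. Then $\xi_k/\delta$ has a unimodal density bounded by $C\delta\sqrt n=o(1)$, so its density modulo one is at most $2$. Hence $\dz{\xi_k/\delta}<3\eta$ has conditional probability at most $12\eta$. By Markov's inequality, with probability tending to one there are $\gtrsim n^{1/5}$ knots with
\begin{equation}
\label{eq:cand}
\xi_k/\bar X\in\Omega\quad\mbox{and}\quad\dz{\xi_k/\delta}\ge3\eta .
\end{equation}
Keep every second one and call these the {\it candidates}. No two candidates border the same block. They are determined by $\hat f$, because $\bar X$ is the mean of $\hat f$.

\smallskip
{\it Step 2: small slacks.} Condition on $\hat f$, and fix a candidate $\xi_k$. Put $p=e^{-\xi_k}$ and $d=1/(np)=\delta\omega(\xi_k)$, so that $7/n\le d\lesssim1/n$. Within distance $\lesssim n^{-1/5}$ of $\xi_k$, and so on both adjacent blocks, $|\hat f/p-1|\lesssim n^{-1/5}$. Consequently,
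$$
\frac{\xi_{k\pm1}-\xi_k}{\delta}=\pm\omega(\xi_k)+o(\eta),\qquad q_{k+1}-\xi_k\sim\frac d2,\qquad\xi_k-q_k\sim\frac d2 .
$$
Write $\alpha=\dz{\xi_k/\delta}$. If $\omega(\xi_k/\bar X)\ge\eta$, then (\ref{eq:cand}) allows us to choose $l\in\{k-1,k+1\}$ with
\begin{equation}
\label{eq:closer}
\dz{\xi_l/\delta}\le\alpha-\eta/2 .
\end{equation}
Otherwise take $l=k+1$. Call the candidate {\it fenced} if
$$
s_{k-1}\le d/10,\qquad s_{k+1}\le d/10,\qquad s_l\le np\delta^2\eta^2 .
$$
The two slacks belong to different blocks, and if a block has size one its slack is zero. By lemmas \ref{lem:law} and \ref{lem:poly}(c), the candidates are fenced independently, each with conditional probability $\gtrsim\min(1,n\delta)^2$. We have $n^{1/5}\min(1,n\delta)^2\ge\lambda_n^2$. For large $\kappa$, Chebyshev's inequality shows that, with probability tending to one, at least $n^{1/5}\min(1,n\delta)^2/\lambda_n$ candidates are fenced. Let $\xi_k$ be one of them.

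\smallskip
{\it Step 3: the grid solution has no knot in $I_k$.} By (\ref{eq:gap}),
\begin{equation}
\label{eq:short}
I_k\subset[\xi_k-0.61d,\ \xi_k+0.61d].
\end{equation}
If $\omega(\xi_k/\bar X)<\eta$, then $d<2\eta\delta$, and $I_k$ contains no grid point by (\ref{eq:cand}). In the other case $\delta\lesssim1/n$. Suppose that $z\in I_k$ is a knot of $f^{(0)}$, and let $z^*$ be the grid point nearest to $\xi_l$. By (\ref{eq:slack}) and (\ref{eq:closer}),
$$
\hat D(z)\ge\tfrac12p\delta^2\alpha^2(1-o(\eta)),\qquad
\hat D(z^*)\le p\delta^2\eta^2+\tfrac12p\delta^2(\alpha-\eta/2)^2(1+o(\eta)).
$$
Since $\alpha\ge3\eta$, it follows that $\hat D(z)-\hat D(z^*)\ge\frac14p\delta^2\eta^2\gtrsim\delta^2$. But $D(z;f^{(0)})=0\le D(z^*;f^{(0)})$ and $|z-z^*|\lesssim1/n$. So lemma \ref{lem:tilt} gives
$$
\hat D(z)-\hat D(z^*)\lesssim n^{-11/10}\delta\le\delta^2/\lambda_n .
$$
For large $\kappa$ this is a contradiction.

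\smallskip
{\it Step 4: no knot enters $I_k$.} We have $\epsilon_0\le d/7$. On $(X_{k+1},X_{k+1}+\epsilon_0]$, (\ref{eq:short}) gives $\hat F\le(k+0.8)/n$, whereas $\FF_n$ and its left limits are at least $(k+1)/n$. So $\hat D'\le-1/(5n)$ there. In the same way, $\hat D'\ge1/(5n)$ on $[X_k-\epsilon_0,X_k)$. By lemma \ref{lem:tilt}, every iterate satisfies $|F-\hat F|\lesssim1/(n\lambda_n)$ on these intervals. For large $\kappa$, its derivative $D'$ thus has the same strict signs. A knot outside $I_k$ and within distance $\epsilon_0$ of it can therefore not move towards it.

It follows that all iterates are linear on $I_k$. Since $\hat f$ has a knot in the interior of $I_k$, their $L^2$ distance to $\hat f$ stays bounded away from zero.
\end{pf}

\section{Convergence below the threshold}
\label{sec:succ}
It suffices to prove theorem \ref{th:main}(ii) for $\delta=n^{-11/10}/\lambda_n$. Take $\epsilon$ from lemma \ref{lem:grid}. We choose $\kappa$ so large that each of the finitely many bounds $\lesssim n^{11/10}\epsilon$ below tends to zero. Note that
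\begin{equation}
\label{eq:Fclose}
\|f-\hat f\|\le\epsilon\quad\mbox{implies}\quad|F-\hat F|=o(1/n)\ \mbox{ on }[0,7\log n].
\end{equation}
The next two lemmas show that the grid solution uses no wrong gap, and that a run cannot afford to abandon a right one.

\begin{lemma}
\label{lem:wrong}
With probability tending to one, for every grid of relative mesh $\delta$, the grid solution has no knot in any $I_k$ with $k\notin\hat A$.
\end{lemma}
\begin{pf}
Let $\hat f$ be regular, let $f=f^{(0)}$, and put $G=H-\hat H$. There is no knot in $I_0$, because $D=H>0$ on $(0,X_1]$. Suppose that $I_k$ contains a knot of $f$, where $k=a+j$ with $0<j<m$ for a block of $\hat f$. Then $H-y_k$ vanishes at this knot, so its minimum is nonpositive. By (\ref{eq:Fclose}), the minimum is attained at a point $w$ with $|\hat F(w)-u_k|\le1/(2n)$. By (\ref{eq:slack}), $G(w)\le-s_k/n$. By (\ref{eq:ratio}), $w-\xi_a\lesssim Lj/m$ and $\xi_b-w\lesssim L(m-j)/m$.

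The function $D(\cdot;f)$ is nonnegative on the grid, and its distributional second derivative is at most $f(\theta)\le F(\theta)/\theta\le2/\theta$ on $(0,7\log n]$. Hence $D(\theta;f)\ge-\delta^2\theta$ on $[n^{-2},6\log n]$. At the knots of $\hat f$ we have $G=D(\cdot;f)$, and $G(0)=0$. So $G\ge-6\epsilon^2\log n$ at $\xi_a$ and $\xi_b$. By the Cauchy--Schwarz inequality, $G(w)$ differs from its linear interpolant at these two points by at most $\epsilon(w-\xi_a)(\xi_b-w)/\sqrt{3L}$. With (\ref{eq:cj}), we obtain
\begin{equation}
\label{eq:neartie}
s_{a+j}\lesssim\Big(\frac{n\epsilon^2}{L}+\frac{n\epsilon\sqrt L}{m}\Big)c_j .
\end{equation}
This condition does not involve the grid. By lemmas \ref{lem:law} and \ref{lem:poly}(a), the conditional probability that it holds for some block and some $j$ is
$$
\lesssim\sum_{\rm blocks}\Big(\frac{n\epsilon^2m}{L}+n\epsilon\sqrt L\Big)\lesssim n^{11/5}\epsilon^2+n^{11/10}\epsilon\to0 .
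$$
Here we used $m/L\le n\hat f(0)$, the bound on $K$, and (\ref{eq:sum}).
\end{pf}

\begin{lemma}
\label{lem:drop}
With probability tending to one, there is no $\psi\in\Psi_A$ with $A\subsetneq\hat A$ whose slacks vanish on $A$ and whose density satisfies $\|f\|^2\ge\|\hat f\|^2-\epsilon^2$.
\end{lemma}
\begin{pf}
Suppose that $\hat f$ is regular and that such a $\psi$ exists. We shall compare the probability of this event with that of samples whose estimator has one knot fewer.

\smallskip
{\it Step 1: reduction to one missing knot.} For each $k\in\hat A\setminus\{n\}$, minimize $\Lambda$ over the cone with index set $\hat A\setminus\{k\}$. Choose the $k$ with the smallest minimum, and let $\tilde\psi$ be its minimizer. Then $\Lambda(\tilde\psi)\le\Lambda(\psi)$, so $\|\tilde f\|^2\ge\|\hat f\|^2-\epsilon^2$ by lemma \ref{lem:quant}.

Suppose that the coefficient of $\tilde\psi$ at another index $l\in\hat A$ vanished. By the choice of $k$, $\tilde\psi$ would also be the minimizer for $\hat A\setminus\{l\}$, so that $\tilde s_k\ge0$. It would then be the minimizer for $\hat A$, which is $\hat\psi$. This is impossible, and hence $\tilde\psi\in\Psi_{\tilde A}$ with $\tilde A=\hat A\setminus\{k\}$.

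At each knot $\tilde\xi_l$ we have $\tilde H=y_l\le\hat H$. Thus $\int(\hat f-\tilde f)\tilde f=\int(\hat H-\tilde H)\,d\tilde\mu\ge0$, and
$$
\|\hat f-\tilde f\|^2\le\|\hat f\|^2-\|\tilde f\|^2\le\epsilon^2 .
$$

\smallskip
{\it Step 2: comparison of $\tilde\psi$ and $\hat\psi$.} Take a block of $\hat A$, of size $m$ and length $L$. Let $L^+$ be the length, measured with $\hat f$, of the block of $\tilde A$ that contains it. We claim that
\begin{equation}
\label{eq:psi}
|\tilde\psi/\hat\psi-1|\lesssim n\epsilon\sqrt{L^+}/m\quad\mbox{on }(u_a,u_b).
\end{equation}
On the middle third of $[\xi_a,\xi_b]$, $\hat F$ is at distance at least $1/(9n)$ from $u_a$ and $u_b$. By (\ref{eq:Fclose}), $\tilde F$ takes values in $(u_a,u_b)$ there, so $\tilde f$ is linear there. At the midpoint $x$ we therefore have $|\tilde f-\hat f|\le C\epsilon L^{-1/2}$ and $|\tilde f'-\hat f'|\le C\epsilon L^{-3/2}$. The two quantile functions have equal integrals over each block of $\tilde A$, so they agree at some point of it. This gives $|\tilde F(x)-\hat F(x)|\le\epsilon\sqrt{L^+}$.

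For both densities, $\psi(u)=f(x)^2+2f'(x)(u-F(x))$ on $[u_a,u_b]$. Put $p=\hat f(x)=m/(nL)$. Then $|\hat f'(x)|\le2p/L$ and $\epsilon L^{-1/2}=o(p)$, so
$$
|\tilde\psi-\hat\psi|\le Cp^2\,n\epsilon\sqrt{L^+}/m .
$$
By (\ref{eq:ratio}), $\hat\psi\gtrsim p^2$ unless the block is the last one. On the last block, $\tilde\psi/\hat\psi=\tilde f'(x)/\hat f'(x)$ and $|\hat f'(x)|=2p/L$. This proves (\ref{eq:psi}).

We draw three conclusions. First, the lengths $\tilde L$ of the blocks of $\tilde f$ are within a factor two of the corresponding $L^+$. By (\ref{eq:sum}),
\begin{equation}
\label{eq:sumtilde}
\sum\sqrt{\tilde L}\lesssim n^{1/10}.
\end{equation}
Second, $q_{i+1}-q_i$ is the integral of $\psi^{-1/2}$ against a nonnegative function supported on $[u_{i-1},u_{i+1}]$. By (\ref{eq:psi}) and lemma \ref{lem:poly}(a), $\log(v(q)/v(\tilde q))\lesssim n\epsilon\sqrt{L^+}$ for each block of $\hat A$. The sum of these bounds tends to zero, so
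\begin{equation}
\label{eq:vol}
\prod_{{\rm blocks\ of}\ \hat A}v(q)\le2\prod_{{\rm blocks\ of}\ \hat A}v(\tilde q).
\end{equation}
Third, let $a,b,m$ now refer to the block of $\tilde A$ that contains $k$, and put $j=k-a$. The values $T_a$ and $T_b$ are the same for both densities, so $S_k-\tilde T_k=c_j(\tilde q)-c_j(q)$. Each of these two terms is the integral of the corresponding $\psi^{-1/2}$ against the tent function on $[u_a,u_b]$ with height $j(m-j)/m$ at $u_k$. By (\ref{eq:ratio}), the ratio of length to size is $\lesssim L^+/m$ for both blocks of $\hat A$ that border $k$. So (\ref{eq:psi}) and (\ref{eq:cj}) give
\begin{equation}
\label{eq:window}
|S_k-\tilde T_k|\lesssim\frac{j(m-j)}{m}\cdot\frac{L^+}{m}\,n\epsilon\sqrt{L^+}\lesssim c_j(\tilde q)\,\frac{n\epsilon\sqrt{\tilde L}}{m}.
\end{equation}

\smallskip
{\it Step 3: integration.} Fix $\tilde A$ and $z=S_{\tilde A}\in U_{\tilde A}$. These determine $\tilde\psi$, and we need only consider pairs that satisfy (\ref{eq:sumtilde}). Write $\pi_{\tilde A}(z)$ for the density in (\ref{eq:law}). On the event in question, (\ref{eq:vol}) bounds the density for the index set $\tilde A\cup\{k\}$ by
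$$
2\,\pi_{\tilde A}(z)\,\frac{v(\tilde q_{a+1},\dots,\tilde q_k)\,v(\tilde q_{k+1},\dots,\tilde q_b)}{v(\tilde q_{a+1},\dots,\tilde q_b)} .
$$
Integrate over the values of $S_k$ allowed by (\ref{eq:window}), and sum over $k\notin\tilde A$. By lemma \ref{lem:poly}(b), each block of $\tilde A$ contributes $\lesssim n\epsilon\sqrt{\tilde L}\,\pi_{\tilde A}(z)$. By (\ref{eq:sumtilde}), the probability of the event is
$$
\lesssim n^{11/10}\epsilon\sum_{\tilde A}\int_{U_{\tilde A}}\pi_{\tilde A}(z)\,dz=n^{11/10}\epsilon\to0 .
$$
\end{pf}

\begin{pf}[Proof of theorem \ref{th:main}(ii)]
With probability tending to one, $\hat f$ is regular, the conclusions of lemmas \ref{lem:wrong} and \ref{lem:drop} hold, and $\epsilon_0\hat f(0)\le1/(10n)$. Consider any run on this event.

A decreasing linear density on an interval has between $1/2$ and $5/9$ of its mass to the left of its mean. By (\ref{eq:gap}), for $k\in\hat A$,
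$$
\hat F(X_k)\le(k-\tfrac49)/n\qquad\mbox{and, if }k<n,\qquad\hat F(X_{k+1})\ge(k+\tfrac12)/n .
$$
By (\ref{eq:Fclose}), every iterate has $D'\le-1/(3n)$ on $(X_k,X_k+\epsilon_0]$ and $D'\ge1/(3n)$ on $[X_{k+1}-\epsilon_0,X_{k+1})$. So knots near the ends of these gaps cannot move outwards. By lemma \ref{lem:wrong} and induction, no iterate has a knot in a gap $I_k$ with $k\notin\hat A$.

The knots also stay bounded. Indeed, $F(\xi_n)-F(X_n)\ge1/(3n)$, so $f(X_n)$ is bounded away from zero along the run. Since $\|f\|$ is bounded, so is the first knot beyond $X_n$. Between $X_n$ and the last knot, $D(\cdot;f)$ is strictly convex. Hence there is at most one further knot, and it has $D'>0$ and cannot move to the right. All knots exceed $X_1$, so the coefficients $t_i$ are bounded too.

Take a subsequence along which the gradient tends to zero and the knots and coefficients converge, and let $f$ be the limit. At each knot of $f$ we have $D(\cdot;f)=0$. By the gradient condition and the bounds on $D'$ above, this knot lies in the interior of a gap $I_k$ with $k\in\hat A$, and $F=u_k$ there. Since $f(X_n)>0$, the last knot lies in $I_n$, so $f$ is a probability density. Thus $f$ corresponds to some $\psi\in\Psi_A$ with $A\subset\hat A$, and by (\ref{eq:slack}) its slacks vanish on $A$.

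As $D$ vanishes at the knots, $\phi(f)=-\frac12\|f\|^2$, and likewise for $\hat f$. So lemma \ref{lem:grid} gives $\|f\|^2\ge\|\hat f\|^2-\epsilon^2$, and lemma \ref{lem:drop} gives $A=\hat A$. Since $(T_k)_{k\in A}$ determines $\psi$, we have $f=\hat f$. The values $\phi(f^{(r)})$ are nonincreasing, so they converge to $\phi(\hat f)$. By (\ref{eq:energy}), $\|f^{(r)}-\hat f\|\to0$.
\end{pf}

\noindent{\bf Remark.} Runs that satisfy the gradient condition exist on the event just considered. The proof confines the knots and coefficients to a compact set, on which $\phi$ is a minimum of finitely many twice continuously differentiable functions. If the displacement is a sufficiently small fixed multiple of the negative gradient, each step therefore lowers $\phi$ by at least a fixed multiple of the squared norm of the gradient, which must then tend to zero.

\begin{thebibliography}{99}

\bibitem{bw} {\sc Balabdaoui, F.\ and Wellner, J.A.\ (2007)}. A Kiefer--Wolfowitz theorem for convex densities. {\sl IMS Lecture Notes Monogr.\ Ser.} {\bf 55}, 1--31.

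\bibitem{dan} {\sc Daniels, H.E.\ (1945)}. The statistical theory of the strength of bundles of threads I. {\sl Proc.\ Roy.\ Soc.\ London A} {\bf 183}, 405--435.

\bibitem{ddps} {\sc Denoyelle, Q., Duval, V., Peyr\'e, G.\ and Soubies, E.\ (2020)}. The sliding Frank--Wolfe algorithm and its application to super-resolution microscopy. {\sl Inverse Problems} {\bf 36}, 014001.

\bibitem{dfj} {\sc D\"umbgen, L., Freitag, S.\ and Jongbloed, G.\ (2004)}. Consistency of concave regression with an application to current-status data. {\sl Math.\ Methods Statist.} {\bf 13}, 69--81.

\bibitem{dp} {\sc Duval, V.\ and Peyr\'e, G.\ (2015)}. Sparse spikes deconvolution on thin grids. arXiv:1503.08577.

\bibitem{fgw} {\sc Flinth, A., de Gournay, F.\ and Weiss, P.\ (2021)}. On the linear convergence rates of exchange and continuous methods for total variation minimization. {\sl Math.\ Program.} {\bf 190}, 221--257. arXiv:1906.09919.

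\bibitem{gjw01} {\sc Groeneboom, P., Jongbloed, G.\ and Wellner, J.A.\ (2001)}. Estimation of a convex function: characterizations and asymptotic theory. {\sl Ann.\ Statist.} {\bf 29}, 1653--1698.

\bibitem{gjw04} {\sc Groeneboom, P., Jongbloed, G.\ and Wellner, J.A.\ (2004)}. The support reduction algorithm for computing nonparametric function estimates in mixture models. arXiv:math/0405511.

\bibitem{gp} {\sc Groeneboom, P.\ and Pyke, R.\ (1983)}. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. {\sl Ann.\ Probab.} {\bf 11}, 328--345.

\bibitem{mw} {\sc Meyer, M.\ and Woodroofe, M.\ (2000)}. On the degrees of freedom in shape-restricted regression. {\sl Ann.\ Statist.} {\bf 28}, 1083--1104.

\bibitem{par} {\sc Parzen, E.\ (1979)}. Nonparametric statistical data modeling. {\sl J.\ Amer.\ Statist.\ Assoc.} {\bf 74}, 105--121.

\bibitem{pos} {\sc Postnikov, A.\ (2009)}. Permutohedra, associahedra, and beyond. {\sl Int.\ Math.\ Res.\ Not.} {\bf 2009}, 1026--1106.

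\bibitem{tal} {\sc Traonmilin, Y., Aujol, J.-F.\ and Leclaire, A.\ (2020)}. The basins of attraction of the global minimizers of non-convex inverse problems with low-dimensional models in infinite dimension. arXiv:2009.08670.

\end{thebibliography}
\end{document}
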